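# How Many Black Box Samples Does a Good Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given samples from an unknown distribution on clusterings of $n$ items, we want a clustering that is close in expectation to a fresh sample. DuBois, Golbeck and Srinivasan showed that one sample is a 3-approximation under the symmetric-difference distance and a 2-approximation under the misclassification distance. We study how far more samples can improve these guarantees for arbitrary distributions. Under either distance, every fixed ratio below $4/3$ requires $\Omega(\log n)$ samples, even with unlimited computation. Under the symmetric-difference distance, a number of samples independent of $n$ gives expected ratio $10/7+\epsilon$, and $O_\epsilon(\log n)$ samples give $8/7+\epsilon$. For this distance the sample complexity is therefore $\Theta(\log n)$ at every fixed ratio strictly between $8/7$ and $4/3$. Our upper bounds concern samples, not running time.

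## 1 Introduction

Many procedures for clustering a network return a different answer each time they run. It is natural to ask for one clustering that represents the whole distribution of answers. DuBois, Golbeck and Srinivasan [1] considered this problem when the distribution is a black box. They proved that a single sample is within an expected factor of 3 of optimal, or 2 under a second distance. They used further samples to increase the confidence in this guarantee.

One might expect further samples to drive the ratio to 1 at a rate independent of the number $n$ of items, as happens for medians in Euclidean space. In this paper we show that they do not. With a bounded number of samples, the factor of 3 can be reduced to $10/7+\epsilon\approx1.43$, but not below $4/3\approx1.33$. For fixed ratios strictly between $8/7$ and $4/3$, the number of samples needed is $\Theta(\log n)$.

The lower bound holds for both distances of [1], and the algorithms are for its main distance. All results concern the general black box model. We claim no lower bound for random graphs with independent edges.

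In Section 3 we define the problem and construct the hard distribution. In Section 4 we give two algorithms. The first shows that the ratio in the lower bound cannot be raised past $10/7$, and the second shows that its number of samples has the right order.

## 2 Related Work

We first review sampling results for medians, and then the sources of our techniques.

Finding a central partition is known as consensus clustering. Jain [2] studies the consistency of sample mean partitions when the items are fixed and the number of samples grows. Indyk's analysis [3] gives a $(1+\epsilon)$-approximate median in any finite metric space, using a number of samples logarithmic in the size of the space. For a metric on clusterings this is $O_\epsilon(n\log n)$. In Euclidean space the number is independent of the dimension [4]. Carmel and Krauthgamer [5] obtain a bound logarithmic in the dimension for subsets of $\ell_1$, which covers the distance that counts disagreeing pairs of items. The distances of [1] instead match clusters to clusters, and our lower bound exploits this matching.

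Our hard distribution uses edges as items and stars as clusters. Cao et al. [6] use half-integral stars to prove an integrality gap of $4/3$ for the cluster LP of correlation clustering, and our constant has the same origin. We hide an almost perfect integral solution in such an instance. The hiding uses a noisy product space, in the spirit of long code tests [7].

Our algorithms use the rounding of Kleinberg and Tardos [8], whose analysis for clusters also appears in [6]. They also use approximation by polynomial kernels [9], stability of regularized minimization [10, 11], and matrix concentration [12].

## 3 The Lower Bound

### 3.1 Definitions

The problem has the following ingredients.

- A clustering is a partition of a set $U$ of $n\ge2$ items.
- The *symmetric-difference distance* is $D_X(Y)=\sum_{s\in Y}\min_{x\in X\cup\{\emptyset\}}|x\triangle s|$.
- The *misclassification distance* $d(X,Y)$ is $n$ minus the largest total overlap of a matching between the clusters of $X$ and those of $Y$.
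- An algorithm receives independent samples from a distribution $\mathcal P$ and outputs a clustering $X$. Its cost is $\mathbb E_{Y\sim\mathcal P}D_X(Y)$, or the same expression with $d$ where stated. The minimum cost is $\mathrm{OPT}$.

For a nonempty set $s$, define
$$b(x,s)=1-\frac{|x\triangle s|}{|s|}=\frac{|x\cap s|-|x\setminus s|}{|s|},\qquad B(X,s)=\max_{x\in X\cup\{\emptyset\}}b(x,s).$$
We call $b(x,s)$ the *benefit* of $x$ for $s$. Thus $D_X(Y)=\sum_{s\in Y}|s|(1-B(X,s))$.

The positive benefits of the clusters of $X$ sum to at most 1. Also, $b(x,s)>0$ exactly when more than half of $x$ lies in $s$, so $x$ has positive benefit for at most one $s\in Y$. The minimizers in $D_X(Y)$ can therefore be chosen to form a matching. This gives
$$d(X,Y)\le D_X(Y)\le2d(X,Y),\qquad D_X(Z)\le D_X(Y)+D_Y(Z).\tag{1}$$

**Theorem 1.** *For every $\rho<4/3$ there is $c>0$ such that the following holds for all large $n$ and for either distance. For every algorithm using at most $c\log n$ samples, there is a distribution on which its cost exceeds $\rho\,\mathrm{OPT}$, both in expectation and with probability $1-o(1)$.*

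### 3.2 The Hard Distribution

Fix a small $\epsilon>0$, an even integer $q\ge\epsilon^{-4}$, and $\ell=\lceil\epsilon^{-2}\rceil$. Let $k$ be large.

We build a bipartite multigraph whose two sides are copies of $[q]^k$. For each left vertex $u$ and each sequence of $\ell$ instructions "overwrite coordinate $j$ with symbol $i$", add an edge from $u$ to the resulting string on the right.

Let $\Pi_j$ be the orthogonal projection that averages a function over coordinate $j$. Put $\Pi=\frac1k\sum_j\Pi_j$ and $Q=\Pi^\ell$. The number of edges from $u$ to $u'$ is $\Delta Q(u,u')$, where $\Delta=(kq)^\ell$. Hence the graph is $\Delta$-regular. The entries of $\Pi$, and so of $Q$, are at most $1/q$. Thus two vertices share at most $\epsilon^4\Delta$ edges.

The items are the $n=q^k\Delta$ edges. Choose a side, a coordinate $j$, and a perfect matching $M$ of $[q]$. Pair the vertices on that side that differ only in coordinate $j$ and whose symbols there are matched by $M$. The $2\Delta$ edges incident to each pair form one cluster. This defines a clustering.

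Now hide a uniformly random set $S\subseteq[k]$ of size $\lfloor\epsilon k/\ell\rfloor$. For each $j\in S$, also hide an independent uniformly random balanced function $f_j:[q]\to\{\pm1\}$. The distribution $\mathcal P$ is the following.

*Choose a uniform side, a uniform $j\in S$, and a uniform perfect matching $M$ between $f_j^{-1}(1)$ and $f_j^{-1}(-1)$.*

This distribution has a good clustering. Let $f(u)=\prod_{j\in S}f_j(u_j)$. Let $I$ consist of the left vertices with $f=1$ and the right vertices with $f=-1$. Every sampled pair contains exactly one vertex of $I$. An edge with both ends in $I$ must overwrite a coordinate of $S$, so there are at most $\epsilon n$ such edges.

For each $v\in I$, make a cluster of the edges joining $v$ to vertices outside $I$. Make the remaining edges singletons. Matching each sampled pair to its vertex in $I$ shows that, under either distance,
$$\mathrm{OPT}\le(1/2+\epsilon)n.\tag{2}$$

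### 3.3 Formal Analysis

Let $\mathcal P_0$ be the distribution in which the side, the coordinate $j\in[k]$, and the perfect matching $M$ are all uniform. We show that every clustering is far from a sample of $\mathcal P_0$. We then show that, to the algorithm, the next sample of $\mathcal P$ looks like one from $\mathcal P_0$.

Let $v$ be a uniform vertex, and obtain $v'$ by changing a uniform coordinate of $v$ to a uniform different symbol. Given an orientation of the edges, write $\Delta\beta(v)$ for the in-degree of $v$.

**Lemma 2.** *For every clustering $X$ there is an orientation such that*
$$\mathbb E_{Y\sim\mathcal P_0}[n-d(X,Y)]\le\tfrac n2\,\mathbb E\max(\beta(v),\beta(v'))+8\epsilon n.$$

*Proof.* At most $\epsilon n/\Delta$ clusters of $X$ have more than $\Delta/\epsilon$ edges. Each is matched at most once, so together they contribute overlap at most $2\epsilon n$.

Call the other clusters small. A vertex is *heavy* for a small cluster $x$ if it meets at least $\epsilon\Delta$ edges of $x$. Each small cluster has at most $2/\epsilon^2$ heavy vertices. Orient an edge of $x$ toward its heavy endpoint if it has exactly one, and orient all other edges arbitrarily. A heavy vertex $v$ shares at most $2\epsilon^2\Delta$ edges with the other heavy vertices of $x$. It therefore meets at most $(\beta(v)+2\epsilon^2)\Delta$ edges of $x$.

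Call two vertices *linked* if they are heavy for the same small cluster. A vertex is heavy for at most $1/\epsilon$ clusters, so it is linked to at most $2/\epsilon^3$ vertices. Any given vertex is its partner with probability at most $1/(q-1)\le2\epsilon^4$. Linked pairs thus contribute expected overlap at most $4\epsilon n$.

The cluster of an unlinked pair $\{v,v'\}$ overlaps each small cluster in at most $(\max(\beta(v),\beta(v'))+4\epsilon)\Delta$ edges. Summing over the $n/(2\Delta)$ pairs proves the lemma. ∎

**Lemma 3.** *Every orientation satisfies $\mathbb E\max(\beta(v),\beta(v'))\le\frac23+\frac2q+\ell^{-1/2}$.*

*Proof.* Order the vertices by increasing $\beta$, breaking ties arbitrarily. Among the $q-1$ vertices on the side of $v$ that differ from it only in coordinate $j$, let $r_j(v)$ be the fraction that precede $v$. Put $w=\mathbb E_jr_j$. Since $(v,v')$ is exchangeable,
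$$\mathbb E\max(\beta(v),\beta(v'))=2\,\mathbb E[w(v)\beta(v)].$$
The right side is the average of $w$ at the head of a uniform edge. If $u,u'$ are the left and right ends of that edge, it is at most
$$\mathbb E\max(w(u),w(u'))\le\mathbb E\max(r_j(u),w(u'))=1-\int_0^1\mathbb E_j\langle\mathbf 1_{r_j\le t},Qg_t\rangle\,dt.\tag{3}$$
Here $g_t$ is the indicator of $w\le t$ on the right side, and inner products use the uniform probability measure.

On each line in direction $j$, the function $r_j$ takes every value in $\{0,\frac1{q-1},\dots,1\}$ once. Hence $\Pi_j\mathbf 1_{r_j\le t}\ge t-1/q$, and
$$\langle\mathbf 1_{r_j\le t},Qg_t\rangle\ge t\,\mathbb Eg_t-1/q-\|(\mathrm{Id}-\Pi_j)Qg_t\|.$$
The spectrum of $\Pi$ lies in $[0,1]$, so
$$\mathbb E_j\|(\mathrm{Id}-\Pi_j)Qg_t\|^2=\langle g_t,\Pi^{2\ell}(\mathrm{Id}-\Pi)g_t\rangle\le\max_{0\le\lambda\le1}\lambda^{2\ell}(1-\lambda)\le1/\ell.$$
Finally, $\int_0^1t\,\mathbb Eg_t\,dt=(1-\mathbb Ew(u')^2)/2$, and Jensen's inequality gives
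$$\mathbb Ew(u')^2\le\mathbb Er_j(u')^2=\frac13+\frac1{6(q-1)}.$$
Substituting into (3) completes the proof. ∎

*Proof of Theorem 1.* By the two lemmas, every $X$ has $\mathbb E_{\mathcal P_0}d(X,Y)\ge(2/3-9\epsilon)n$.

Give the algorithm at most $\epsilon|S|$ samples, together with the side, coordinate and matching of each. Condition on these data and on its output $X$. Let $J$ be the set of coordinates seen. Then $S\setminus J$ is a uniform subset of $[k]\setminus J$ of the appropriate size, and its functions $f_j$ remain independent and uniform.

With probability at least $1-\epsilon$, a fresh sample uses a coordinate outside $J$. Given this event, its side, its coordinate in $[k]\setminus J$, and its matching are independent and uniform. Both statements also hold under $\mathcal P_0$. The two laws are therefore within total variation distance $\epsilon$, and the conditional expected cost of $X$ under $d$ is at least $(2/3-10\epsilon)n$.

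This cost is an average of $|S|$ terms in $[0,n]$, one for each pair $(j,f_j)$. Fix also the functions $f_j$ for $j\in J$. Their terms account for at most $\epsilon n$ of the average, so the mean remains at least $(2/3-11\epsilon)n$. The other coordinates are sampled without replacement, so the variance is at most $n^2/|S|$. By Chebyshev's inequality, the cost is at least $(2/3-12\epsilon)n$ with probability $1-o(1)$.

By averaging, the same holds for some fixed choice of the hidden data. By (1) it also holds for $D$. Comparing with (2) and taking $\epsilon$ small proves the theorem for $n=q^k(kq)^\ell$, since $|S|=\Omega(\log n)$.

For general $n$, take the largest instance that fits and add items that are always singletons. Deleting these items from the output cannot increase $d$, and (2) is unaffected. ∎

## 4 The Algorithms

From now on the distance is $D$, and $C$ is an optimal clustering. Fix a small $\delta>0$ with $1/\delta$ an integer. We write $K$ for constants that depend only on $\delta$ and may change from line to line. In the proofs, $O(\cdot)$ hides absolute constants.

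Let $N_t(X,s)$ be the number of $x\in X$ with $b(x,s)>t$. Then $N_t\le1/t$, and $N_t\le1$ for $t\ge1/2$. Moreover,
$$1-B(X,s)=\int_0^1(1-N_t)_+\,dt.$$

### 4.1 Representing Clusterings by Vectors

Both analyses express costs through Euclidean vectors. Their squared norms will scale with $\mathrm{OPT}$ rather than $n$, which is what makes the guarantees multiplicative.

Fix a reference clustering $R$. Call $s\in Y$ *tame* if it has a partner $r\in R$ with $|r\triangle s|\le\delta|s|$, and *wild* otherwise. Partners form a matching. The total size $W(Y)$ of the wild clusters satisfies
$$W(Y)\le D_R(Y)/\delta.\tag{4}$$
Let $x_r$ be a member of $X\cup\{\emptyset\}$ closest to $r$. Put $T(X,Y)=\sum|x_r\triangle s|$, summed over partners $(r,s)$.

**Lemma 4.** *$T(X,Y)$ is between $1$ and $1+8\delta$ times the contribution of the tame clusters to $D_X(Y)$. Moreover,*
$$T(X,Y)=D_X(R)+T(R,Y)-\langle v_0(X),g_0(Y)\rangle,$$
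*where $\|v_0(X)\|^2\le2D_X(R)$ and $\|g_0(Y)\|^2\le KD_R(Y)$.*

*Proof.* If $x$ is closest to $s$, then $|x_r\triangle s|\le|x\triangle s|+2\delta|s|$. This suffices when $|x\triangle s|\ge|s|/4$. Otherwise both $x$ and $x_r$ contain more than half of $s$, so they are equal.

For the identity, let the block of $v_0(X)$ indexed by $r$ be $(\mathbf 1_{x_r\triangle r},|x_r\triangle r|/\sqrt{|r|})$. Let the block of $g_0(Y)$ be $(2\cdot\mathbf 1_{r\triangle s},0)$ if $r$ has partner $s$, and $(0,\sqrt{|r|})$ otherwise. The norm bounds hold because $|x_r\triangle r|\le|r|$ and the clusters of $R$ without partners have total size at most $W(Y)+D_R(Y)$. ∎

For wild clusters we use tensor powers. Put $\hat x=\mathbf 1_x/\sqrt{|x|}$ and $\kappa(x,s)=\langle\hat x,\hat s\rangle$. For an integer $p$, define
$$\Phi(x)=\bigoplus_{i=1}^p\mathbf 1_{\{1,\dots,|x|\}}\otimes\hat x^{\otimes i},\qquad\Phi(\emptyset)=0,\qquad\Phi(X)=\sum_{x\in X}\Phi(x).$$
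These vectors are nonnegative and have dimension at most $pn^{p+1}$. We have $\|\Phi(x)\|^2=p|x|$, and disjoint sets give orthogonal vectors.

**Lemma 5.** *Fix $\tau,\eta>0$ and finitely many Lipschitz functions $\phi$ vanishing on $(-\infty,\tau]$, all depending only on $\delta$. There are $p\le K$ and vectors $\Psi_\phi(s)$ such that:*

1. $|\langle\Phi(x),\Psi_\phi(s)\rangle-\phi(b(x,s))|\le\eta|x\cap s|/|s|$.
2. *$\|\Psi_\phi(s)\|^2\le K/|s|$, and vectors $\Psi$ belonging to disjoint sets are orthogonal.*
3. *$\|\Phi(x)-\Phi(x')\|^2\le K|x\triangle x'|$ and $\|\Phi(X)-\Phi(R)\|^2\le KD_X(R)$.*

*Proof.* With $\sigma=|x|/|s|$, we have $b(x,s)=2\kappa\sqrt\sigma-\sigma$ and $|x\cap s|/|s|=\kappa\sqrt\sigma$. On $[0,1]\times[0,\infty)$, the function $\phi(2\kappa\sqrt\sigma-\sigma)/\kappa$ vanishes unless $\kappa^2>\tau$ and $\tau^2/4<\sigma<4$. It is therefore Lipschitz.

Take its Bernstein polynomial in $\kappa$, of degree $p-1$ large enough that the error is at most $\eta\tau/2$. Multiplying by $\kappa$ gives $\sum_{i=1}^pc_i(\sigma)\kappa^i$, where each $c_i$ is Lipschitz and supported in $[\tau^2/4,4]$. This sum is within $\eta\kappa\sqrt\sigma$ of $\phi(b(x,s))$. Set
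$$\Psi_\phi(s)=\bigoplus_i\zeta_i\otimes\hat s^{\otimes i},\qquad\zeta_i(j)=c_i\Big(\frac j{|s|}\Big)-c_i\Big(\frac{j-1}{|s|}\Big).$$
Part 1 follows by telescoping. Each $\zeta_i$ has at most $4|s|$ nonzero entries, of magnitude at most $K/|s|$. This gives part 2.

For part 3, let $0<|x'|\le|x|$ and $\kappa=\kappa(x,x')$. Then
$$|x'|(1-\kappa)\le\sqrt{|x||x'|}-|x\cap x'|\le|x\triangle x'|/2.\tag{5}$$
The $i$th block of $\Phi(x)-\Phi(x')$ has squared norm $|x|-|x'|+2|x'|(1-\kappa^i)\le(1+i)|x\triangle x'|$. The case $x'=\emptyset$ is immediate.

Now match $X$ and $R$ optimally for $d$, padding with empty sets. Since all inner products are nonnegative, $\|\Phi(X)-\Phi(R)\|^2$ is at most the sum of $\|\Phi(x)-\Phi(r)\|^2$ over matched pairs. This is at most $Kd(X,R)\le KD_X(R)$. ∎

### 4.2 Expected $(10/7+\epsilon)$-Approximation

**Theorem 6.** *For every $\epsilon>0$ there is an algorithm whose number of samples depends only on $\epsilon$ and whose expected cost under $D$ is at most $(10/7+\epsilon)\mathrm{OPT}$ for every $n$ and every $\mathcal P$.*

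The algorithm learns a distribution $\mu$ on clusterings and rounds it. For $e\in[0,1]$, define the relaxed cost
$$\Gamma_e(\mu,s)=\int_0^e(1-\mathbb E_\mu N_t)_+\,dt+\int_e^1\mathbb E_\mu(1-N_t)_+\,dt.$$
By Jensen's inequality, $\Gamma_1\le\Gamma_e\le\Gamma_0=1-\mathbb E_\mu B$. Equality holds when $\mu$ is a point mass.

**Lemma 7.** *From $\mu$ one can sample a clustering $Z$ such that, for every nonempty $s$ and every $e\in[0,1]$,*
$$1-\mathbb EB(Z,s)\le\tfrac{10}7\big(\Gamma_e(\mu,s)+\xi\big),\qquad\text{where }\xi=\mathbb E_{X\sim\mu}(B(X,s)-1+e)_+.$$

*Proof.* With probability $4/7$, draw $Z$ from $\mu$. Otherwise use Kleinberg–Tardos rounding. Each set $x$ fires according to an independent Poisson process of rate $z_x=\Pr_\mu[x\in X]$. When it fires, its unclaimed items become a new cluster.

*The second rounding.* Assign weights $y_x\le z_x$ greedily to the sets of positive benefit, in decreasing order of benefit, up to total weight 1. Give any remaining weight to $\emptyset$. The sets of benefit above $t$ receive weight $\min(1,\mathbb E_\mu N_t)$. Hence $\sum_xy_x|x\triangle s|=\Gamma_1|s|$. Let $\pi_u=\sum_{x\ni u}y_x$, and let $\alpha\le\Gamma_1$ be the average of $1-\pi_u$ over $u\in s$.

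Mark each firing of $x$ with probability $y_x/z_x$, and add marked firings of $\emptyset$ at rate $y_\emptyset$. Firings that are marked or contain $u$ have total rate $2-\pi_u$. So the cluster made at the first marked firing contains $u$ with probability $\pi_u/(2-\pi_u)$. Use concavity inside $s$, and the bound $\pi_u/(2-\pi_u)\le\pi_u$ outside. This rounding then has
$$1-\mathbb EB\le\frac{2\alpha}{1+\alpha}+\Gamma_1-\alpha=\Gamma_1+h(\alpha),\qquad h(\alpha)=\frac{\alpha(1-\alpha)}{1+\alpha}.$$

*The first rounding.* Put $c=\Gamma_e+\xi$ and $\lambda=\Gamma_0-c$. We claim that
$$\lambda\le\alpha/2,\qquad\text{and}\qquad\lambda\le c^2\ \text{ if }c<1/2.\tag{6}$$
Every clustering $X$ satisfies
$$\sum_{x\in X}\Big(b(x,s)-\frac{|s\setminus x|}{2|s|}\Big)_+\le B(X,s).$$
Indeed, a positive term needs $|x\cap s|>|s|/3$, so there are at most two. One term is clearly at most $B$. Two terms with benefits $b_1\ge b_2$ sum to at most $b_1+b_2-1/2\le b_1$. Averaging over $\mu$ and using $y_x\le z_x$ gives $1-\Gamma_0\ge1-\Gamma_1-\alpha/2$. This proves the first claim.

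For the second, let $F(t)=\Pr_\mu[B\le t]=\mathbb E_\mu(1-N_t)_+$. Both integrands in $\Gamma_e$ equal $F(t)$ when $t\ge1/2$. If $e\ge1/2$, then $c\ge\int_{1/2}^1F+\xi\ge1/2$. We may thus assume $e<1/2$. With $f=F(e)$, and since $\int_{1-e}^1F=e-\xi$,
$$c\ge(1-2e)f+e=\tfrac12-\tfrac12(1-2e)(1-2f).$$
If $c<1/2$, this forces $f<1/2$, and then $c\ge\max(e,f)$. Therefore $\lambda\le\int_0^eF\le ef\le c^2$.

*Combining the two.* The mixture has $1-\mathbb EB\le c+(4\lambda+3h(\alpha))/7$. It remains to show $4\lambda+3h(\alpha)\le3c$. Recall that $\alpha\le c$.

If $c\le2/5$, then $h$ is increasing on $[0,c]$, and $4c^2+3h(c)\le3c$. Otherwise we use the tangent bound $h(\alpha)\le(2-\alpha)/9$ for the concave function $h$. With $\alpha\ge2\lambda$, it gives
$$4\lambda+3h(\alpha)\le(10\lambda+2)/3.$$
For $2/5\le c<1/2$ we have $10\lambda+2\le10c^2+2\le9c$. For $c\ge1/2$ we have $10\lambda+2\le5c+2\le9c$. ∎

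Next we show that the relaxed cost can be learned when $e$ is the error of a cluster we already know. Fix clusterings $R_1=R,R_2,\dots,R_i$ with $i\le1/\delta$, and call their clusters *anchors*. Put $e_i(s)=\min_{l\le i}(1-B(R_l,s))$ and
$$\mathrm{Rel}_i(\mu)=\mathbb E_Y\Big[\mathbb E_{X\sim\mu}T(X,Y)+\sum_{s\in Y\text{ wild}}|s|\,\Gamma_{e_i(s)}(\mu,s)\Big].$$

**Lemma 8.** *From $m$ fresh samples one can find $\mu$ with*
$$\mathbb E\,\mathrm{Rel}_i(\mu)\le(1+8\delta)\mathrm{OPT}+\big(O(\delta)+K/\sqrt m\big)\big(D_C(R)+\mathbb E_YD_R(Y)\big).$$

*Proof.* We approximate the objective by a convex function of a vector, and then minimize with regularization.

*Discretization.* Put $\eta=\delta^2$. For $1\le j<1/\eta$, let $\phi_j$ rise linearly from 0 at $j\eta$ to 1 at $(j+1)\eta$, and be constant on either side. Then $\Lambda_j=\sum_{x\in X}\phi_j(b(x,s))$ lies between $N_{(j+1)\eta}$ and $N_{j\eta}$. Both integrands in $\Gamma_e$ are monotone and lie in $[0,1]$. Hence, for $e=e_i(s)$,
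$$\Gamma_e=\eta\sum_{j\eta<e+\eta}(1-\mathbb E_\mu\Lambda_j)_++\eta\sum_{j\eta\ge e+\eta}\mathbb E_\mu(1-\Lambda_j)_+\pm O(\eta).\tag{7}$$
Apply Lemma 5 to the $\phi_j$. In the first sum, replace $\Lambda_j$ by $\langle\Phi(X),\Psi_{\phi_j}(s)\rangle$, which changes it by at most $\eta$. That sum becomes a convex function of $\mathbb E_\mu\Phi(X)$.

*Using the anchors.* For each anchor $a$, define
$$\chi_a(x)=\min\big(1,2\kappa(x,a)/\eta\big),\qquad\Phi_a(X)=\sum_{x\in X}\chi_a(x)\Phi(x).$$
Then $\|\Phi_a(X)\|^2\le K\sum_x|x\cap a|^2/|a|\le K|a|$.

Bessel's inequality, applied to each $R_l$, shows that $\chi(x)=(\chi_a(x))_a$ has norm at most $K$ and that $\|\chi(x)-\chi(x')\|^2\le K(1-\kappa(x,x'))$. By (5) and Lemma 5, the vectors $\Phi(x)\otimes\chi(x)$ and $\Phi(x')\otimes\chi(x')$ are at squared distance at most $K|x\triangle x'|$. These vectors are nonnegative, and orthogonal for disjoint sets. The matching argument of Lemma 5 therefore gives
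$$\sum_a\|\Phi_a(X)-\Phi_a(R)\|^2\le KD_X(R).\tag{8}$$

Suppose the second sum in (7) is nonempty, and choose an anchor $a$ with $b(a,s)=1-e>0$. Different clusters of $Y$ choose different anchors. If $b(x,s)\ge e+\eta$, then $|x\cap a|\ge\eta|s|$ and $|x|,|a|<2|s|$, so $\chi_a(x)=1$. Thus each $\Lambda_j$ in the second sum is within $\eta$ of $\langle\Phi_a(X),\Psi_{\phi_j}(s)\rangle$.

Approximate $t\mapsto(1-t)_+$ within $\eta$ on $[-1,1+1/\eta]$ by a polynomial of degree $p'\le K$. Up to an error $O(\eta)|s|$, the second sum multiplied by $|s|$ becomes an affine function of $\mathbb E_\mu\Theta_a(X)$, where
$$\Theta_a(X)=\sqrt{|a|}\bigoplus_{l=1}^{p'}\big(\Phi_a(X)/\sqrt{|a|}\big)^{\otimes l}.$$
Its coefficient vector has squared norm at most $K|s|$, by Lemma 5 and $|a|<2|s|$. Tensor powers are Lipschitz on bounded sets, so (8) also holds for $\Theta_a$.

Let $v(X)$ concatenate $v_0(X)$, $\Phi(X)-\Phi(R)$, and all the vectors $\Theta_a(X)-\Theta_a(R)$. Then $\|v(X)\|^2\le KD_X(R)$. Put $v(\mu)=\mathbb E_\mu v(X)$. By Lemma 4 and (4), the bracket defining $\mathrm{Rel}_i$ equals
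$$\mathbb E_\mu D_X(R)+f_Y(v(\mu))\pm O(\delta)D_R(Y)\tag{9}$$
for a convex function $f_Y$ determined by $Y$ and $R_1,\dots,R_i$. Different wild clusters contribute orthogonal subgradients. The Lipschitz constant $L_Y$ of $f_Y$ therefore satisfies $L_Y^2\le\|g_0(Y)\|^2+KW(Y)\le KD_R(Y)$.

*Regularization.* Given samples $Y_1,\dots,Y_m$, put $\gamma=m^{-1/2}$ and choose $\mu$ to minimize
$$\mathbb E_\mu D_X(R)+\frac1m\sum_lf_{Y_l}(v(\mu))+\gamma\|v(\mu)\|^2.$$
Replace $Y_l$ by a fresh sample $Y$, and let $v,v'$ be the vectors of the two minimizers. Adding the two strong convexity inequalities gives
$$2\gamma\|v-v'\|^2\le(L_{Y_l}+L_Y)\|v-v'\|/m.$$
By exchangeability,
$$\mathbb E[f_Y(v)-f_{Y_l}(v)]=\mathbb E[f_Y(v)-f_Y(v')]\le\mathbb EL_Y^2/(\gamma m).$$
Now compare the minimizer with the point mass at $C$. Its regularization term is at most $\gamma KD_C(R)$, and its relaxed cost is at most $(1+8\delta)\mathrm{OPT}$. Together with (9), this proves the lemma. ∎

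*Proof of Theorem 6.* The algorithm is as follows.

*Let $R_1$ be a sample of $\mathcal P$. For $i=1,\dots,1/\delta$, obtain $\mu_i$ from Lemma 8 and draw $R_{i+1}$ from $\mu_i$. Finally, choose $i$ uniformly and round $\mu_i$ by Lemma 7.*

We have $\mathbb ED_C(R_1)=\mathrm{OPT}$. By (1), $\mathbb ED_{R_1}(Y)\le3\,\mathrm{OPT}$, which is the guarantee of [1].

Apply Lemma 7 with $e=0$ to tame clusters and with $e=e_i(s)$ to wild ones. In the first case $\xi=0$. In the second, $\xi$ is the conditional expectation of $e_i(s)-e_{i+1}(s)$. These terms telescope. After weighting by $|s|$ and summing over $s\in Y$ and all rounds, their expectation is at most $\mathbb ED_{R_1}(Y)$. They thus contribute at most $3\delta\,\mathrm{OPT}$ in a uniform round.

The expected cost is consequently at most $\frac{10}7(1+O(\delta)+K/\sqrt m)\mathrm{OPT}$. Choose $\delta$ small and then $m$ large. The algorithm uses $1+m/\delta$ samples. ∎

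### 4.3 Logarithmically Many Samples

With more samples, a simpler algorithm passes the barrier of Theorem 1.

*Return any clustering $\hat X$ that minimizes $\sum_{l=1}^mD_X(Y_l)$.*

**Theorem 9.** *For every $\epsilon>0$, this algorithm with a suitable $m=O_\epsilon(\log n)$ has expected cost under $D$ at most $(8/7+\epsilon)\mathrm{OPT}$ for every $\mathcal P$.*

The proof replaces the maximum in $B(X,s)$ by an expression that involves only two clusters at a time. Let $b_1\ge b_2\ge\cdots$ be the benefits for $s$ that exceed $1/8$ among the clusters of $X$. Define
$$H(X,s)=1-\frac87\sum_j\Big(b_j-\frac18\Big)\Big(1-\sum_{i<j}(b_i+b_j)\Big).$$

**Lemma 10.** $1-B(X,s)\le H(X,s)\le\frac87(1-B(X,s))$.

*Proof.* If no benefit exceeds $1/8$, then $H=1$ and the claim is clear. Otherwise $H=\frac87(1-b_1-V)$, where $V$ is the part of the sum with $j\ge2$. We must show $0\le V\le(1-b_1)/8$, and may assume that $b_2$ exists.

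Let $S_t\le1$ be the sum of the benefits above $t$. Then
$$V=\int_{1/8}^{b_1}(N_t-1)(1-S_t)\,dt\ge0.$$
Put $M=1-b_1-b_2$, so that $0\le M<3/4$. The term with $j=2$ is $(b_2-\frac18)M$. A term with $j\ge3$ is at most
$$\Big(b_j-\frac18\Big)\big(M-(2j-4)b_j\big)\le\frac{(M-(j-2)/4)_+^2}{8(j-2)},$$
and this bound vanishes for $j\ge5$. Therefore
$$V-\frac{1-b_1}8\le b_2\Big(M-\frac18\Big)-\frac M4+\frac3{16}\Big(M-\frac14\Big)_+^2.$$
The right side is nonpositive if $M\le1/8$. Otherwise $b_2\le(1-M)/2$ bounds it by $-(80M^2-56M+13)/256$. This is negative for every real $M$, since $56^2<4\cdot80\cdot13$. ∎

*Proof of Theorem 9.* Take $R=C$ as the reference, which is needed only in the analysis.

The function $H$ is a constant plus Lipschitz functions of single benefits and of pairs of benefits. These functions vanish when an argument is at most $1/8$, and at most seven benefits exceed $1/8$. Interpolate the pair function bilinearly on a fine grid. A sum over distinct pairs is a sum over all pairs minus its diagonal. So $H$ is within $\delta^2$ of a fixed quadratic polynomial in finitely many bounded sums $\sum_x\phi(b(x,s))$, with each $\phi$ as in Lemma 5.

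Replace these sums by the inner products of Lemma 5, with $\eta$ small enough that the result $\tilde H$ is within $2\delta^2$ of $H$. Put
$$G(X,Y)=T(X,Y)+\sum_{s\in Y\text{ wild}}|s|\tilde H(X,s).$$
For $\delta\le1/56$, Lemmas 4 and 10 and inequality (4) give
$$D_X(Y)-2\delta D_C(Y)\le G(X,Y)\le\tfrac87D_X(Y)+2\delta D_C(Y).\tag{10}$$

Let $v(X)$ concatenate $v_0(X)$ and $\Phi(X)-\Phi(C)$. Expanding the quadratic polynomial at $C$ yields
$$G(X,Y)=D_X(C)+G(C,Y)+\langle v(X),g_Y\rangle+\langle v(X),A_Yv(X)\rangle,$$
with $A_Y$ symmetric. A wild cluster $s$ contributes a vector of squared norm at most $K|s|$ and a matrix of operator norm at most $K$. Different clusters act on orthogonal subspaces. Hence $\|g_Y\|^2\le KD_C(Y)$ and $\|A_Y\|\le K$.

By (1) and the optimality of $\hat X$ on the samples,
$$\|v(\hat X)\|^2\le KD_{\hat X}(C)\le\frac Km\sum_lD_C(Y_l).\tag{11}$$
Write $\bar g,\bar A$ for the means under $\mathcal P$, and $\hat g,\hat A$ for the sample means. Independence gives $\mathbb E\|\bar g-\hat g\|^2\le K\,\mathrm{OPT}/m$. By Cauchy–Schwarz,
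$$\mathbb E\langle v(\hat X),\bar g-\hat g\rangle\le K\,\mathrm{OPT}/\sqrt m.$$

The matrix Hoeffding inequality [12] states that a sum of $m$ independent, centered, symmetric $N\times N$ matrices of norm at most $L$ has norm at least $t$ with probability at most $2Ne^{-t^2/(8mL^2)}$. Here $\log N\le K\log n$. Condition on $Y_l$ and apply the inequality to the other samples. This gives $\mathbb E[\|\bar A-\hat A\|\mid Y_l]\le K\sqrt{\log n/m}$. With (11),
$$\mathbb E\langle v(\hat X),(\bar A-\hat A)v(\hat X)\rangle\le K\,\mathrm{OPT}\sqrt{\log n/m}.$$

Consider the difference between the true and sample means of $G(\hat X,\cdot)$. The term $D_{\hat X}(C)$ cancels, and $G(C,Y)$ contributes zero in expectation. The expected difference is therefore at most $K\,\mathrm{OPT}\sqrt{\log n/m}$.

By (10), the sample mean has expectation at most $(8/7+2\delta)\mathrm{OPT}$. Using (10) once more, the expected cost is at most
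$$\Big(\frac87+4\delta+K\sqrt{\log n/m}\Big)\mathrm{OPT}.$$
Choosing $\delta$ and then $m$ proves the theorem. ∎

Theorems 1 and 9 together give the following.

**Corollary 11.** *For every fixed $\rho\in(8/7,4/3)$, the number of samples necessary and sufficient for an expected $\rho$-approximation under $D$, over all distributions on clusterings of $n$ items, is $\Theta(\log n)$.*

## 5 Conclusion

We have shown that a bounded number of black box samples can improve the 3-approximation of [1] to $10/7+\epsilon$, and cannot improve it below $4/3$. Between $8/7$ and $4/3$, logarithmically many samples are both necessary and sufficient.

We have not determined the exact limit for a bounded number of samples, which lies in $[4/3,10/7]$. We have also not addressed efficient versions of the two algorithms, or matching upper bounds for the misclassification distance.
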